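\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\A{\mathbf{A}} \def\a{\mathbf{a}} \def\B{\mathbf{B}} \def\E{\mathbf{E}}
\def\e{\mathbf{e}} \def\F{\mathbf{F}} \def\G{\mathbf{G}} \def\Hb{\mathbf{H}}
\def\I{\mathbf{I}} \def\Pb{\mathbf{P}} \def\Q{\mathbf{Q}} \def\R{\mathbf{R}}
\def\Sb{\mathbf{S}} \def\T{\mathbf{T}} \def\V{\mathbf{V}} \def\W{\mathbf{W}}
\def\X{\mathbf{X}} \def\Y{\mathbf{Y}} \def\Z{\mathbf{Z}} \def\x{\mathbf{x}}
\def\bb{\mathbf{b}} \def\rb{\mathbf{r}} \def\nb{\mathbf{n}} \def\ub{\mathbf{u}}
\def\hb{\mathbf{h}} \def\zb{\mathbf{z}}
\def\Pib{\boldsymbol{\Pi}} \def\Del{\boldsymbol{\Delta}}
\def\Gam{\boldsymbol{\Gamma}} \def\Phib{\boldsymbol{\Phi}}
\def\Om{\boldsymbol{\Omega}} \def\thb{\boldsymbol{\theta}}
\def\psib{\boldsymbol{\psi}}
\def\Gc{\mathcal{G}} \def\Sc{\mathcal{S}} \def\Tc{\mathcal{T}}
\def\Uc{\mathcal{U}} \def\Nc{\mathcal{N}} \def\Oc{\mathcal{O}}
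\def\Cbb{\mathbb{C}} \def\Rbb{\mathbb{R}} \def\OP{\mathcal{O}_{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\Re}{\mathrm{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Reaching the maximum likelihood DoA threshold with one-dimensional
searches, for any array geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subspace DoA estimators such as MUSIC and G-MUSIC search over one direction at
a time. With $M$ sensors, $N$ samples and noise power $\sigma^2$, their
guarantees require the smallest signal eigenvalue to exceed
$\sigma^2\sqrt{M/N}$. Maximum likelihood works at a much lower SNR, but
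searches over all directions jointly. This paper shows that the trade-off
disappears when the sources are not coherent. We construct an estimator that
makes a logarithmic number of passes over a grid of $L$ directions, and whose
threshold has $M$ replaced by a multiple of $\log L$. It estimates the signal
subspace in norm, at the minimax rate. The bounds are non-asymptotic, and their
constants do not depend on the array geometry, the spacing of the sources or
their powers. They depend polynomially on the number of sources and on a
measure of coherence, and the dependence on coherence cannot be removed unless
$\mathrm{NP}=\mathrm{RP}$. On smooth unambiguous arrays, one further scoring
step attains the stochastic Cram\'er-Rao bound far below the G-MUSIC threshold.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} families of methods dominate the estimation of the
directions of arrival (DoA) of $K$ sources from $N$ samples of an array of $M$
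sensors. Maximum likelihood (ML) stays accurate at very low signal to noise
ratio (SNR), but it optimizes a non-convex criterion over $K$ directions
jointly. MUSIC \cite{schmidt} and its variants examine one direction at a time,
and they break down at a markedly higher SNR \cite{jam}.

Vallet, Mestre and Loubaton \cite{vml} analyzed the second family in the regime
$M/N\to c>0$. They proved that G-MUSIC \cite{ml08} consistently separates
sources lying within a beamwidth of each other, whereas MUSIC in general does
not. Their results rest on the \emph{separation condition}
\begin{equation}
  \lambda_K>\sigma^2\sqrt{c}, \label{eq:sep}
\end{equation}
where $\lambda_K$ is the smallest signal eigenvalue and $\sigma^2$ is the noise
power. Below this level, the $K$-th sample eigenvector is asymptotically
orthogonal to the signal subspace \cite{bgn}. They also observed
\cite[Sec.~III-C]{vml} that the spatial periodogram needs no such condition,
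but cannot resolve close sources. This raises the question of whether high
resolution, the threshold of ML and one-dimensional searches are compatible,
and on which arrays.

We prove that they are compatible on every array, provided the sources are not
coherent. Let $L$ be the size of the search grid. Up to constants that depend
only on $K$ and on the source correlation, our results are the following.
\begin{itemize}
\item A logarithmic number of one-dimensional searches estimates the projector
onto the signal subspace with a squared error of at most
\begin{equation}
  \frac{\sigma^2(\sigma^2+\lambda_K)}{\lambda_K^2}\,\frac{\log L}{N}.
  \label{eq:rate}
\end{equation}
For $N\ge\log L$, the threshold thus falls from $\sigma^2\sqrt{M/N}$ to
$\sigma^2\sqrt{(\log L)/N}$. Nothing is assumed about the array manifold, the
spacing of the sources or the ratios of their powers. No estimator, ML
included, improves on \eqref{eq:rate} uniformly over arrays.
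\item In the closely spaced scenario of \cite{vml}, two sources are resolved at
every fixed SNR. Their spacing may even shrink to the order of
$(N^{-1}\log N)^{1/6}$ beamwidths, and the exponent $1/6$ is optimal.
\item Without a bound on coherence, it is NP-hard to find directions with the
same guarantee.
\item On smooth unambiguous arrays, a final scoring step attains the stochastic
Cram\'er-Rao bound (CRB), whether or not \eqref{eq:sep} holds.
\end{itemize}

\subsection{Problem formulation and previous works}

An array is a map $\theta\mapsto\a(\theta)$ from a set $\Theta$ to the unit
sphere of $\Cbb^M$. The set $\Theta$ is arbitrary, so $\theta$ may include
elevation, range or polarization. A search is called one-dimensional when it
runs over the parameter of a single source. We use the conditional model
\begin{equation}
  \Y=\A\Sb+\V,\qquad \A=\A(\thb)=[\a(\theta_1),\ldots,\a(\theta_K)],
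\end{equation}
where $K<M$ is known, $\Sb\in\Cbb^{K\times N}$ is deterministic and unknown,
and $\V$ has i.i.d.\ $\Nc_\Cbb(0,\sigma^2)$ entries. Set
\[
  \Pb=\frac{\Sb\Sb^*}{N},\qquad \B=\A\Pb\A^*,\qquad
  \R=\B+\sigma^2\I,\qquad \hat\R=\frac{\Y\Y^*}{N}.
\]
The source powers are $p_k=P_{kk}$, the $K$ largest eigenvalues of $\B$ are
$\lambda_1\ge\ldots\ge\lambda_K$, and the signal subspace $\Sc$ is the range of
$\A$. For a subspace $\Uc$, let $\Pib_\Uc$ be its orthogonal projector, let
$\Pib_\Uc^\perp=\I-\Pib_\Uc$, and define
\begin{equation}
  f(\Uc)=\tr(\Pib_\Uc\hat\R),\qquad
  D(\Uc)=\tr(\Pib_\Uc^\perp\B),\qquad
  \eta_\Uc(\theta)=\|\Pib_\Uc^\perp\a(\theta)\|^2 .
\end{equation}
These are the observed power captured by $\Uc$, the signal power that it
misses, and its pseudo-spectrum. Conditional ML maximizes $f$ over the spans of
$K$ steering vectors. MUSIC maximizes $f$ over all $K$-dimensional subspaces,
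and uses the array geometry only afterwards.

On a uniform linear array (ULA), shift invariance gives ways around
\eqref{eq:sep}. These include spatial smoothing \cite{pham}, Toeplitz
rectification \cite{toep}, and single-snapshot methods, which have optimal
guarantees for well separated sources \cite{fll}. They do not extend to a
general geometry. The corrected ESPRIT of \cite{gesprit} still assumes
\eqref{eq:sep}, and the non-asymptotic bounds of \cite{lzgl} concern the sample
signal subspace. Beamspace MUSIC \cite{lw} lowers the threshold when a narrow
sector containing the sources is known.

For general arrays, alternating projection \cite{zw} is a local search on the
ML criterion, with no global guarantee. Sequential subspace methods
\cite{rap,lbj,willame} start from the sample signal subspace, and so depend on
its accuracy. The resolution probability of ML itself is studied in
\cite{mv20}. When the steering vectors are orthonormal, the problem is a case
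of sparse principal component analysis, where rates of the form
\eqref{eq:rate} are known \cite{vulei}. On a fine grid, however, steering
vectors are nearly collinear. For ill-conditioned dictionaries and a single
sample, polynomial-time sparse estimators cannot match exhaustive search, under
a standard complexity assumption \cite{zwj}. We know of no earlier
polynomial-time estimator that attains \eqref{eq:rate} on arbitrary arrays.

\subsection{Organization and notations}

\textit{Organization of the paper:} Section~\ref{sec:est} defines the
estimator. Section~\ref{sec:cons} contains the main theorem, the lower bounds,
the application to closely spaced sources and the hardness result.
Section~\ref{sec:clt} establishes asymptotic Gaussianity. The main proofs are
in the appendices.

\textit{Notations:} The spectral, Frobenius and nuclear norms are $\|\cdot\|$,
$\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\succeq$ for the positive
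semidefinite order, $\odot$ for the entrywise product and $^\dagger$ for the
pseudo-inverse. The Kullback-Leibler divergence from $\Nc_\Cbb(\mathbf 0,\R)$
to $\Nc_\Cbb(\mathbf 0,\R')$ is
$\KL(\R,\R')=\tr(\R'^{-1}\R)-M-\log\det(\R'^{-1}\R)$. For scalar directions,
$\delta(\thb,\psib)=\min_\pi\max_k|\theta_k-\psi_{\pi(k)}|$, where $\pi$ runs
over permutations. The letter $C$ denotes absolute constants, and $C_*$ denotes
constants that depend only on $K$ and on the number $\mu$ defined below. Both
may change from line to line.

\section{Estimation of the signal subspace by successive searches}
\label{sec:est}

The only structural assumption is that the source correlation matrix is not
close to singular.

\begin{assum}\label{as:coh}
The powers $p_k$ are positive, and $\Pb\succeq\mu\diag(p_1,\ldots,p_K)$ for
some $\mu\in(0,1]$.
\end{assum}

For two sources with correlation coefficient $r$, one can take $\mu=1-|r|$. We
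write $\chi=K/\mu$ throughout.

Searches run over a finite grid $\Gc\subset\Theta$ of $L\ge2$ points. The
steering vectors of the grid are called \emph{atoms}. The sources need not lie
on the grid.

\begin{assum}\label{as:grid}
The atoms span a space of dimension at least $K$. For each $k$, some
$\theta_k^\circ\in\Gc$ satisfies
$\|\a(\theta_k)-\a(\theta_k^\circ)\|^2\le\sigma^2/(NK^2p_k)$.
\end{assum}

On a Lipschitz manifold of fixed dimension, this holds with $L$ polynomial in
the aperture, in $N$ and in the SNR.

\subsection{The ascent step}

Let $\Uc$ have dimension $K$. For each $\theta\in\Gc$, compress $\hat\R$ to
$\Uc+\spn\{\a(\theta)\}$ and add up the $K$ largest eigenvalues of the
compression. Select a $\theta$ that maximizes this sum, and let $\Uc^+$ be the
span of the $K$ corresponding eigenvectors. By Ky Fan's principle,
\begin{equation}
  f(\Uc^+)=\max\left\{f(\Uc') : \dim\Uc'=K,\
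  \Uc'\subset\Uc+\spn\{\a(\theta)\}\text{ for some }\theta\in\Gc\right\}.
  \label{eq:ascent}
\end{equation}
In contrast with alternating projection, $\Uc^+$ is not required to be spanned
by $K$ steering vectors. The next lemma shows that a useful direction is always
available, however close the sources are.

\begin{lemma}\label{lem:gain}
Let Assumption~\ref{as:coh} hold and let $D(\Uc)>0$. Then, for some $k$, the
vector $\Pib_\Uc^\perp\a(\theta_k)$ is nonzero and its normalization $\rb$
satisfies $\rb^*\B\rb\ge D(\Uc)/\chi$.
\end{lemma}

\subsection{The extraction step}

Each ascent step brings in one more atom, so an unlimited ascent may end up
fitting the noise. The second step returns to $K$ atoms at a controlled cost.
It also replaces the peak picking of MUSIC.

\begin{lemma}\label{lem:extract}
Suppose that the atoms span a space of dimension at least $K$. Given a subspace
$\Uc$ of dimension $K$, one can find in $\Oc(K\log 2K)$ passes over the grid
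$K$ linearly independent atoms whose span $\Uc'$ satisfies
\[
  \eta_{\Uc'}(\theta)\le(2K+1)^2\,\eta_\Uc(\theta)
  \qquad\text{for all }\theta\in\Gc .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}, where the extraction
procedure is spelled out.

\subsection{The estimator}

Set $m=\lceil9\chi\log(4\chi)\rceil$, and choose any integer
$J\ge\log_2(2+N\sigma^{-2}\tr\B)$. Start from any $K$ linearly independent
atoms, and repeat the following round $J$ times.
\begin{enumerate}
\item Apply $m$ ascent steps to the span of the current $K$ atoms. Call the
result $\hat\Uc$.
\item Replace the current atoms by those that Lemma~\ref{lem:extract} extracts
from $\hat\Uc$.
\end{enumerate}
The DoA estimates $\hat\theta_1,\ldots,\hat\theta_K$ are the directions of the
final atoms, and $\hat\Sc$ denotes the span of these atoms.

The method needs a lower bound on $\mu$ and a crude upper bound on the SNR, and
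extra rounds are harmless. Once the periodogram
$\a(\theta)^*\hat\R\a(\theta)$ is tabulated, a pass costs
$\Oc(L(MK+K^3))$ operations, which is comparable to evaluating the MUSIC
pseudo-spectrum. There are $\Oc(mJ)$ passes, whereas exhaustive ML evaluates
$\binom LK$ subspaces.

\subsection{Connections with other methods}

The ascent step is a Rayleigh-Ritz update, as in Davidson's eigenvalue method
\cite{davidson}, with search directions restricted to the array manifold.
Lemma~\ref{lem:gain} is in the spirit of the analyses of greedy selection in
\cite{natarajan,altschuler}. Those involve singular values of the dictionary,
while ours involves only the source correlation. Lemma~\ref{lem:extract}
combines the reweighted maximal volume argument of \cite[Th.~3]{chierichetti}
with the exchange algorithm of \cite{ak} and the greedy volume bound of
\cite{civril}. What is new is the alternation of the two steps and its analysis
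in noise. The extraction keeps every iterate in the span of at most $m+K$
atoms, so the noise is only ever seen through subspaces of small dimension.

\section{Analysis of the consistency of the estimator}
\label{sec:cons}

\subsection{Consistency for arbitrary arrays}

The role of the ratio $c=M/N$ is now played by $\nu$, where
\begin{equation}
  \nu=\frac{200\,m\log L}{N},\qquad \tau=\sigma^2(\sqrt\nu+\nu).
  \label{eq:nu}
\end{equation}
The main result of the paper is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:coh} and~\ref{as:grid}, with probability at least
$1-L^{-m}$,
\begin{equation}
  D(\hat\Uc)\le C\chi\,\varphi\qquad\text{and}\qquad
  D(\hat\Sc)\le C\chi^4\varphi , \label{eq:main}
\end{equation}
where $\hat\Uc$ is the subspace of the last round and $\varphi=\tau$. If
moreover
\begin{equation}
  \lambda_K\ge96\chi\tau, \label{eq:newsep}
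\end{equation}
then \eqref{eq:main} holds on the same event with
$\varphi=\sigma^2\nu\,(1+\sigma^2/\lambda_K)$.
\end{theorem}

\begin{corollary}\label{cor:main}
On the event of Theorem~\ref{th:main}, if $\lambda_K>0$, then
\begin{equation}
  \|\Pib_{\hat\Sc}-\Pib_\Sc\|_F^2\le
  C_*\frac{\sigma^2(\sigma^2+\lambda_K)}{\lambda_K^2}\frac{\log L}{N}.
  \label{eq:proj}
\end{equation}
If \eqref{eq:newsep} holds, then for every $k$,
\begin{equation}
  \eta_{\hat\Sc}(\theta_k)\le
  C_*\frac{\sigma^2}{p_k}\Bigl(1+\frac{\sigma^2}{\lambda_K}\Bigr)
  \frac{\log L}{N}. \label{eq:source}
\end{equation}
\end{corollary}

\begin{proof}
Since $\B\succeq\lambda_K\Pib_\Sc$, every $\Uc$ of dimension $K$ satisfies
\begin{equation}
  \|\Pib_\Uc-\Pib_\Sc\|_F^2=2\tr(\Pib_\Uc^\perp\Pib_\Sc)
  \le 2D(\Uc)/\lambda_K . \label{eq:curv}
\end{equation}
This gives \eqref{eq:proj} under \eqref{eq:newsep}. If \eqref{eq:newsep} fails,
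the right side of \eqref{eq:proj} exceeds the trivial bound $2K$ for a suitable
$C_*$. Finally, Assumption~\ref{as:coh} gives
$D(\Uc)\ge\mu\sum_kp_k\eta_\Uc(\theta_k)$, and \eqref{eq:source} follows.
\end{proof}

\begin{remark}
Consider the regime of \cite{vml}: a ULA with $M/N\to c$, bounded powers, and
$K$, $\mu$, $\sigma^2$ fixed. A uniform grid with $L=N^2$ satisfies
Assumption~\ref{as:grid} for large $N$. By the Borel-Cantelli lemma,
$\|\Pib_{\hat\Sc}-\Pib_\Sc\|\to0$ almost surely as soon as
$\lambda_K\sqrt{N/\log N}\to\infty$. The estimator underlying G-MUSIC is
consistent for bilinear forms under \eqref{eq:sep}, with no such guarantee in
norm \cite[Rem.~3]{vml}.
\end{remark}

\subsection{Optimality of the threshold and of the rate}

The following bounds apply to all estimators, whatever their computational
cost. They come from the usual Fano argument (Appendix~\ref{app:lower}).

\begin{theorem}\label{th:lower}
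Let $N\ge CK$, $L_0\ge16$, $\lambda>0$ and $x=(\log L_0)/(32N)$. Consider the
signals $\Sb$ with $\lambda\I\preceq\Pb\preceq3\lambda\I$, for which
Assumption~\ref{as:coh} holds with $\mu=1/3$.
\begin{enumerate}
\item[(i)] Take any array, any $\theta_1,\ldots,\theta_{K-1}$ and any $L_0$
distinct candidates for $\theta_K$. If $\lambda\le\sigma^2\max(\sqrt x,x)$,
then every estimator selects a wrong candidate with probability at least $1/4$,
for some $\theta_K$ and some $\Sb$.
\item[(ii)] Let $\epsilon^2=\min\{1,x\sigma^2(\sigma^2+\lambda)/\lambda^2\}$.
There is an array with $L_0+K-1$ directions on which every estimator $\hat\Pib$
satisfies $\|\hat\Pib-\Pib_\Sc\|\ge\epsilon/2$ with probability at least $1/4$,
for some $\Sb$ and some directions with $\A^*\A=\I$.
\end{enumerate}
\end{theorem}

By (ii), the rate \eqref{eq:proj} is minimax up to the constant $C_*$. By (i),
the order of \eqref{eq:newsep} is necessary on every array that offers $L_0$
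well separated candidates with $\A$ well conditioned and $\log L_0$ of the
order of $\log L$. The ULA is an example, with $L_0=M-K+1$ orthogonal
directions.

The accuracy can also be compared with what is possible for the given array and
the given sources.

\begin{proposition}\label{prop:inst}
Assume \eqref{eq:newsep}, and let
$\kappa=\min(\lambda_1/\lambda_K,\,1+\sigma^2/\lambda_K)$. On the event of
Theorem~\ref{th:main}, there is a matrix $\Pb'\succeq\mathbf 0$ such that
\[
  \KL\bigl(\R,\ \A(\hat\thb)\Pb'\A(\hat\thb)^*+\sigma^2\I\bigr)
  \le C_*\kappa\,\frac{\log L}{N}.
\]
\end{proposition}

By Pinsker's inequality, the returned directions thus belong to a scenario that
no test could reliably distinguish from the true one with $N/(C_*\kappa\log L)$
samples of Gaussian sources. The factor $\kappa$ is bounded in the regime of
\cite{vml}.

\subsection{Consistency for closely spaced DoA}

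Consider the ULA
$\a(\theta)=M^{-1/2}[1,e^{\mathrm i\theta},\ldots,e^{\mathrm i(M-1)\theta}]^T$
with $K\ge2$ and $M\ge4K$. Angles are measured modulo $2\pi$. Define the
normalized spacing, the SNR of the weakest source and a relative error level by
\[
  \alpha=\min\Bigl(1,\,M\min_{k\ne l}|\theta_k-\theta_l|\Bigr),\qquad
  \rho=\frac{\min_kp_k}{\sigma^2},\qquad
  \epsilon^2=\frac{\log L}{N}
  \Bigl(\frac1{\rho\,\alpha^{2K}}+\frac1{\rho^2\alpha^{4K-2}}\Bigr).
\]

\begin{theorem}\label{th:ula}
Let Assumptions~\ref{as:coh} and~\ref{as:grid} hold, and let
$\epsilon\le1/C_*$ for a large enough $C_*$. Then, with probability at least
$1-L^{-m}$,
\[
  \delta(\hat\thb,\thb)\le C_*\,\epsilon\,\frac{\alpha}{M}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:ula}. In both scenarios of \cite{vml},
$\alpha$ and $\rho$ are bounded below. The error is then
$\Oc(N^{-3/2}\sqrt{\log N})$ almost surely, so the estimates are
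$N$-consistent. This requires neither \eqref{eq:sep} nor prior intervals around
the true DoA. For $K=2$ and any fixed SNR, the error is negligible compared
with the spacing as soon as $\alpha\gg(N^{-1}\log N)^{1/6}$. In contrast,
\eqref{eq:sep} fails whenever $\alpha\to0$ at fixed SNR.

\begin{remark}
The exponent $4K-2$ cannot be improved. Attach the power
$\sigma^2\rho\binom{2K-1}{j}$ to the direction $j\alpha/(2M)$, for
$0\le j<2K$. The even and the odd indices define two scenarios of $K$
independent Gaussian sources with spacing $\alpha/M$. The difference of their
covariances $\R$ and $\R'$ is a finite difference of order $2K-1$ of
$\sigma^2\rho\,\a(\theta)\a(\theta)^*$. Its entries therefore have modulus at
most $\sigma^2\rho\,\alpha^{2K-1}/M$, and
\[
  \KL(\R,\R')+\KL(\R',\R)=\tr\bigl((\R-\R')\R'^{-1}(\R-\R')\R^{-1}\bigr)
  \le\rho^2\alpha^{4K-2}.
\]
The two scenarios are indistinguishable if $N\rho^2\alpha^{4K-2}\to0$. When
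$\rho\,\alpha^{2K-2}\le1$, the sample size required by Theorem~\ref{th:ula} is
thus optimal up to a factor $C_*\log L$.
\end{remark}

\subsection{Remarks on coherent sources}

Exhaustive ML over the grid obeys the bounds of Theorem~\ref{th:main} with
constants that depend on $K$ alone (see the end of Appendix~\ref{app:main}). An
efficient method has to pay for coherence, even when $\lambda_K\ge\sigma^2$.

\begin{theorem}\label{th:hard}
Fix $b>0$ and $0\le\beta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized
polynomial-time algorithm has the following property. For every array with $L$
directions and every scenario satisfying Assumption~\ref{as:coh},
$\lambda_K\ge\sigma^2$ and $N\ge L^b\mu^{-\beta}$, it returns with probability
at least $2/3$ a set of $K$ directions whose span $\Uc$ satisfies
\[
  D(\Uc)\le\sigma^2L^b\mu^{-\beta}/N .
\]
\end{theorem}

The proof, in Appendix~\ref{app:hard}, adapts the exact cover reduction of
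\cite{natarajan} to a signal of full rank. Together with Theorem~\ref{th:main},
it places the best achievable power of $1/\mu$ between $1$ and $5$.

\begin{remark}
A group of fully coherent paths acts as a single source, whose steering vector
is a normalized combination of those of the paths. Since $\Theta$ is arbitrary,
Theorem~\ref{th:main} applies to the manifold of such combinations. The
dimension of the searches is then set by the largest coherent group, and not by
the total number of paths.
\end{remark}

\section{Asymptotic Gaussianity after one scoring step}
\label{sec:clt}

On smooth arrays, the factor $\log L$ can be removed from the error. Consider a
sequence of problems indexed by $N\to\infty$, with $K$ and $\mu$ fixed. The
array, the sources, $M$ and $\sigma^2$ may all depend on $N$.

\begin{assum}\label{as:reg}
The set $\Theta$ is an interval or a circle, and $\a$ is twice continuously
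differentiable. There are a constant $C_0$ and a scale $T=T_N>0$ such that:
\begin{enumerate}
\item[(a)] $\|\a'\|\le C_0T$ and $\|\a''\|\le C_0T^2$ on $\Theta$;
\item[(b)] the eigenvalues of $\Pb$ and of $\A^*\A$ lie in $[1/C_0,C_0]$;
\item[(c)] for all $\psib\in\Theta^K$,
$\max_k\dist\bigl(\a(\theta_k),\mathrm{range}\,\A(\psib)\bigr)\ge
C_0^{-1}\min\{1,T\delta(\thb,\psib)\}$.
\end{enumerate}
\end{assum}

Condition (c) says that the true configuration has no ambiguity. On the ULA,
the conditions on the array hold with $T=M$ whenever $\alpha$ is bounded below,
by \eqref{eq:ula1} and \eqref{eq:ula2}. Let
$\dot\A=[\a'(\theta_1),\ldots,\a'(\theta_K)]$ and
\[
  \G=\R^{-1}\A\Pb=\A(\sigma^2\Pb^{-1}+\A^*\A)^{-1},\qquad
  \F=\Re\bigl[(\dot\A^*\Pib_\Sc^\perp\dot\A)\odot(\Pb\A^*\G)^T\bigr].
\]
Then $\frac{\sigma^2}{2N}\F^{-1}$ is the stochastic CRB, that is, the CRB for
Gaussian sources with unknown covariance \cite{sn90}. Let $\A_1$ and
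$\dot\A_1$ be the matrices $\A$ and $\dot\A$ evaluated at $\hat\thb$, and set
\[
  \hat\sigma^2=\frac{\tr(\Pib_{\hat\Sc}^\perp\hat\R)}{M-K},\qquad
  \hat\Pb=\A_1^\dagger(\hat\R-\hat\sigma^2\I)\A_1^{\dagger*}.
\]
Define $\hat\G$ and $\hat\F$ by substituting
$(\hat\thb,\hat\Pb,\hat\sigma^2)$ for $(\thb,\Pb,\sigma^2)$. The refined
estimate is
\begin{equation}
  \tilde\thb=\hat\thb+\hat\F^{-1}\,
  \Re\diag\bigl(\dot\A_1^*\Pib_{\hat\Sc}^\perp\hat\R\hat\G\bigr),
  \label{eq:score}
\end{equation}
where $\diag$ extracts the diagonal as a vector. If one of the inverses does
not exist, we set $\tilde\thb=\hat\thb$.

\begin{theorem}\label{th:clt}
Let Assumptions~\ref{as:coh}--\ref{as:reg} hold. Suppose that $L\to\infty$,
$\log L\le N$ and $\sigma^2(1+\sigma^2)(\log L)^2/N\to0$. Then, after
relabelling the estimates,
\[
  \sqrt{2N/\sigma^2}\;\F^{1/2}(\tilde\thb-\thb)
  \xrightarrow[N\to\infty]{\mathcal D}\Nc_{\Rbb^K}(\mathbf 0,\I).
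\]
\end{theorem}

The proof is in Appendix~\ref{app:clt}. Scoring steps such as \eqref{eq:score}
are classical \cite{ovsn}. Theorem~\ref{th:main} supplies an initial point that
is accurate enough at any SNR much larger than $(\log L)/\sqrt N$, with no
restriction on $M$.

Theorem~\ref{th:clt} covers correlated and closely spaced sources. For a
comparison in closed form, take a ULA with $M/N\to c$, fixed DoA, fixed
$\sigma^2$ and $\Pb\to\diag(\lambda_1,\ldots,\lambda_K)$. Then
$M^{-2}\dot\A^*\Pib_\Sc^\perp\dot\A\to\I/12$, and
\[
  N^{3/2}(\tilde\theta_k-\theta_k)\xrightarrow[N\to\infty]{\mathcal D}
  \Nc_\Rbb\Bigl(0,\frac{6}{c^2}
  \frac{\sigma^2(\lambda_k+\sigma^2)}{\lambda_k^2}\Bigr).
\]
The variance of MUSIC and G-MUSIC found in \cite{vml} is larger by the factor
$\lambda_k^2/(\lambda_k^2-\sigma^4c)$, which diverges as $\lambda_k$ approaches
$\sigma^2\sqrt c$.

\section{Conclusion}

For sources that are not coherent, one-dimensional searches reach the threshold
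and the minimax rate of maximum likelihood, up to constant factors, whatever
the array geometry. The separation condition is therefore a limitation of the
sample signal subspace. Close spacing, unequal powers and low SNR do not call
for a joint search over all directions, whereas coherence makes the problem
hard in the worst case. We have not optimized the numerical constants or the
powers of $K$ and $1/\mu$. Their sharp values, and the behaviour of the method
at small array sizes, remain to be determined.

\appendices

\section{Proof of Lemmas~\ref{lem:gain} and~\ref{lem:extract}}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
Let $\bb_k=\sqrt{p_k}\,\Pib_\Uc^\perp\a(\theta_k)$, and let
$\Gam=(\bb_k^*\bb_l)$ be their Gram matrix. The correlation matrix
$\Phib=(P_{kl}/\sqrt{p_kp_l})$ satisfies $\Phib\succeq\mu\I$ and $\tr\Phib=K$.
Hence $D(\Uc)=\tr(\Gam\Phib)\ge\mu\tr\Gam$. By the Cauchy-Schwarz inequality,
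applied to $\Gam\Phib^{1/2}$ and $\Phib^{1/2}$,
\[
  \sum_k\bb_k^*\B\bb_k=\tr(\Gam\Phib\Gam)
  \ge\frac{(\tr\Gam\Phib)^2}{\tr\Phib}
  \ge\frac{\mu D(\Uc)}{K}\sum_k\|\bb_k\|^2 .
\]
The $\bb_k$ are not all zero, since $D(\Uc)>0$. So some nonzero $\bb_k$
satisfies $\bb_k^*\B\bb_k\ge\|\bb_k\|^2D(\Uc)/\chi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
Let $\Uc_0$ be the span of the atoms that lie in $\Uc$, and select a basis of
$\Uc_0$ among them. For every other atom, set
\[
  \x_\theta=(\Pib_\Uc-\Pib_{\Uc_0})\a(\theta)/\sqrt{\eta_\Uc(\theta)} .
\]
These vectors span a space of dimension $q\le K-\dim\Uc_0$. Choose $q$ of them
by pivoted Gram-Schmidt, taking each time the one farthest from the span of the
previous ones. In the resulting orthonormal basis, the $i$-th coordinate of any
$\x_\theta$ is bounded in modulus by the $i$-th pivot. Hence no $q$ of the
vectors have a volume larger than $q!$ times that of the chosen ones.

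While some $\x_\theta$ has a coefficient of modulus larger than $2$ on one of
the chosen vectors, exchange the two. By Cramer's rule, each exchange more than
doubles the volume, so there are at most $\log_2q!$ exchanges. At the end, the
chosen directions $\psi_1,\ldots,\psi_q$ are such that every $\x_\theta$ equals
$\sum_ic_i\x_{\psi_i}$ with $|c_i|\le2$. Therefore
\[
  \frac{\a(\theta)}{\sqrt{\eta_\Uc(\theta)}}
  -\sum_{i=1}^qc_i\frac{\a(\psi_i)}{\sqrt{\eta_\Uc(\psi_i)}}
\]
is the sum of a vector of $\Uc_0$ and of a vector of $\Uc^\perp$ with norm at
most $2q+1$. This proves the inequality for the span of the basis of $\Uc_0$
and the $\a(\psi_i)$. These atoms are linearly independent. If there are fewer
than $K$, we complete them with further independent atoms, which can only
decrease the pseudo-spectrum. Each selection or exchange takes one pass.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}
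\label{app:main}

Let $\Q\in\Cbb^{N\times K}$ have orthonormal columns and satisfy
$\Sb=\Sb\Q\Q^*$. The only probabilistic ingredient is the following lemma.

\begin{lemma}\label{lem:noise}
Fix $L\ge2$ vectors of $\Cbb^M$ and an integer $m\ge2K$, and define $\nu,\tau$
by \eqref{eq:nu}. Let $\E$ be deterministic, with $\E=\E\Q\Q^*$ and
$\|\E\|\le\sigma$, and set $\W=(\V+\E)/\sqrt N$. With probability at least
$1-L^{-m}$, every subspace $\Tc$ spanned by at most $2m$ of the vectors
satisfies
\[
  \|\Pib_\Tc\W\Q\|^2\le\sigma^2\nu,\qquad
  \|\Pib_\Tc(\W\W^*-\sigma^2\I)\Pib_\Tc\|\le\tau .
\]
\end{lemma}

\begin{proof}
By scaling, let $\sigma=1$, and set $t=18m\log L$. For a unit vector $\x$, the
variables $\|\x^*\V\Q\|^2$ and $\|\x^*\V\|^2$ are sums of $K$ and of $N$
independent standard exponentials. A sum of $n$ such variables deviates from $n$
by more than $\sqrt{2nt}+t$ with probability at most $e^{-t}$ on each side
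\cite[Lem.~1]{lm}.

There are at most $L^{2m}$ nonzero subspaces $\Tc$. The unit sphere of each has
a $1/4$-net with at most $9^{4m}\le L^{13m}$ points, and the norm of a
Hermitian form is at most twice its largest modulus on such a net. So, outside
an event of probability at most $3L^{15m}e^{-t}\le L^{-m}$, every $\Tc$
satisfies
\[
  \|\Pib_\Tc\V\Q\|^2\le2(K+\sqrt{2Kt}+t)\le4t,\qquad
  \|\Pib_\Tc(\V\V^*-N\I)\Pib_\Tc\|\le\sqrt{8Nt}+2t .
\]
It follows that $\|\Pib_\Tc(\V+\E)\Q\|^2\le9t$. Moreover,
\[
  (\V+\E)(\V+\E)^*-\V\V^*=(\V+\E)\Q\Q^*(\V+\E)^*-\V\Q\Q^*\V^* .
\]
The compression of this matrix to $\Tc$ is a difference of two positive
semidefinite matrices of norm at most $9t$, so its norm is at most $9t$. The
lemma follows because $11t\le N\nu$.
\end{proof}

\textit{Step 1: reduction to the grid.} Let
$\A^\circ=\A(\thb^\circ)$ and $\E=(\A-\A^\circ)\Sb$. By
Assumption~\ref{as:grid},
\[
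  \|\E\|_F\le\sum_k\|\a(\theta_k)-\a(\theta_k^\circ)\|\sqrt{Np_k}\le\sigma .
\]
Set $\X=\A^\circ\Sb/\sqrt N$, so that $\Y/\sqrt N=\X+\W$. Let
$D^\circ(\Uc)=\|\Pib_\Uc^\perp\X\|_F^2$, and let $\ell$ be the $K$-th largest
eigenvalue of $\X\X^*$. Then
\begin{equation}
  \bigl|\sqrt{D(\Uc)}-\sqrt{D^\circ(\Uc)}\bigr|\le\sigma/\sqrt N,\qquad
  \bigl|\sqrt{\lambda_K}-\sqrt\ell\bigr|\le\sigma/\sqrt N . \label{eq:off}
\end{equation}
Let $\Sc^\circ$ be a $K$-dimensional span of atoms that contains the columns of
$\A^\circ$. Write $d=\sigma^2\nu$. We treat the two assertions of the theorem
together.
\begin{itemize}
\item In case I, there is no further assumption, and we set $\varphi_0=\tau$.
\item In case II, \eqref{eq:newsep} holds, and we set
$\varphi_0=(\sqrt d+\tau/\sqrt\ell)^2$. By \eqref{eq:off},
$\ell\ge\lambda_K/4\ge24\chi\tau$. Also
$\varphi_0\le2d+16\sigma^4(\nu+\nu^2)/\lambda_K
\le16\sigma^2\nu(1+\sigma^2/\lambda_K)$.
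\end{itemize}
In both cases $\varphi_0\ge d\ge\sigma^2/N$. Set $D_0=36\chi\varphi_0$.

From now on we work on the event of Lemma~\ref{lem:noise} for the atoms. Within
one round, all the iterates, together with $\Sc^\circ$, lie in a subspace $\Tc$
spanned by at most $m+2K\le2m$ atoms. Let $\Uc,\Uc'\subset\Tc$ have dimension
$K$, and let $\Del=\Pib_{\Uc'}-\Pib_\Uc$. Since $\tr\Del=0$,
\[
  f(\Uc')-f(\Uc)=\tr(\Del\X\X^*)+2\Re\tr(\Del\X\W^*)
  +\tr\bigl(\Del(\W\W^*-\sigma^2\I)\bigr).
\]
Using $\X=\X\Q\Q^*$ and $\Del=\Pib_\Tc\Del\Pib_\Tc$, we obtain
\begin{equation}
  \bigl|f(\Uc')-f(\Uc)-\bigl(D^\circ(\Uc)-D^\circ(\Uc')\bigr)\bigr|
  \le2\sqrt d\,\|\Del\X\|_1+\tau\|\Del\|_1 . \label{eq:pert}
\end{equation}

\textit{Step 2: the criterion tracks the loss.} Let
$g(\Uc)=f(\Sc^\circ)-f(\Uc)$, and apply \eqref{eq:pert} with $\Uc'=\Sc^\circ$.
The matrix $\Del\X=\Pib_\Uc^\perp\X$ has rank at most $K$, so
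$\|\Del\X\|_1\le\sqrt{KD^\circ(\Uc)}$. In case I we use $\|\Del\|_1\le2K$. In
case II, \eqref{eq:curv} applied to $\X\X^*$ gives
$\|\Del\|_1\le\sqrt{2K}\|\Del\|_F\le2\sqrt{KD^\circ(\Uc)/\ell}$. In both cases,
\begin{equation}
  |g(\Uc)-D^\circ(\Uc)|\le2\sqrt{K\varphi_0D^\circ(\Uc)}+2K\varphi_0 .
  \label{eq:track}
\end{equation}
As $K\varphi_0\le D_0/36$, the right side is at most
$\frac12\max\{D^\circ(\Uc),D_0\}$. Hence
\begin{equation}
  g(\Uc)\le\tfrac32\max\{D^\circ(\Uc),D_0\},\qquad
  D^\circ(\Uc)\le\max\{2g(\Uc),D_0\}. \label{eq:equiv}
\end{equation}

\textit{Step 3: progress in one ascent step.} We claim that
\begin{equation}
  D^\circ(\Uc)\ge D_0\quad\Longrightarrow\quad
  f(\Uc^+)-f(\Uc)\ge\frac{D^\circ(\Uc)}{2\chi}. \label{eq:progress}
\end{equation}
Lemma~\ref{lem:gain}, applied to $\A^\circ$, gives an index $k$ and a unit
vector $\rb\perp\Uc$ in $\mathcal Z=\Uc+\spn\{\a(\theta_k^\circ)\}$ such that
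\[
  \gamma:=\|\rb^*\X\|^2\ge D^\circ(\Uc)/\chi\ge36\varphi_0 .
\]
Since $\dim\mathcal Z=K+1$ exceeds the rank of $\X$, some unit vector
$\nb\in\mathcal Z$ satisfies $\nb^*\X=\mathbf 0$. Let $\Uc'$ be the orthogonal
complement of $\nb$ in $\mathcal Z$. It is one of the competitors in
\eqref{eq:ascent}, and $\Del=\rb\rb^*-\nb\nb^*$. Write $\nb=z\rb+\ub$ with
$\ub\in\Uc$ and $|z|\le1$. Then
\[
  D^\circ(\Uc)-D^\circ(\Uc')=\gamma,\qquad
  \|\Del\X\|_1=\sqrt\gamma,\qquad \|\Del\|_1=2\|\ub\|,
\]
and \eqref{eq:pert} yields
\begin{equation}
  f(\Uc^+)-f(\Uc)\ge\gamma-2\sqrt{d\gamma}-2\tau\|\ub\| . \label{eq:step}
\end{equation}
It suffices to bound the right side below by $\gamma/2$.

Suppose first that $\gamma\ge12\tau$. As $\gamma\ge36d$ and $\|\ub\|\le1$, the
right side of \eqref{eq:step} is at least
$\gamma-\gamma/3-\gamma/6=\gamma/2$. This covers case I. It also covers case II
when $D^\circ(\Uc)>\ell/2$, because then $\gamma\ge\ell/(2\chi)\ge12\tau$.

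It remains to treat case II when $D^\circ(\Uc)\le\ell/2$. Here the subspace
only has to turn by a small angle. By Weyl's inequality, the $K$-th eigenvalue
of $\X^*\Pib_\Uc\X=\X^*\X-\X^*\Pib_\Uc^\perp\X$ is at least $\ell/2$. Since
$\dim\Uc=K$, this gives $\|\ub^*\X\|^2\ge\|\ub\|^2\ell/2$. On the other hand,
$\nb^*\X=\mathbf 0$ gives $\|\ub^*\X\|^2=|z|^2\gamma\le\gamma$. So
$\|\ub\|\le\sqrt{2\gamma/\ell}$, and the right side of \eqref{eq:step} is at
least
\[
  \gamma-2\sqrt2\,\bigl(\sqrt d+\tau/\sqrt\ell\bigr)\sqrt\gamma
  \ge\gamma-3\sqrt{\varphi_0\gamma}\ge\gamma/2 .
\]
This proves \eqref{eq:progress}.

\textit{Step 4: one round.} If $D^\circ(\Uc)\ge D_0$, then \eqref{eq:equiv} and
\eqref{eq:progress} give $g(\Uc^+)\le(1-\frac1{3\chi})g(\Uc)$. Otherwise
$g(\Uc^+)\le g(\Uc)\le\frac32D_0$. Let $\Uc_{\rm in}$ be the subspace at the
start of the round. By induction over the $m$ steps, and by \eqref{eq:equiv},
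\begin{equation}
  D^\circ(\hat\Uc)\le3\max\bigl\{e^{-m/(3\chi)}D^\circ(\Uc_{\rm in}),D_0\bigr\}
  \le\max\Bigl\{\frac{3D^\circ(\Uc_{\rm in})}{64\chi^3},\,3D_0\Bigr\}.
  \label{eq:round}
\end{equation}
Let $\Uc_{\rm out}$ be the span of the extracted atoms. We have
$\mu\diag(p_k)\preceq\Pb\preceq K\diag(p_k)$, so Lemma~\ref{lem:extract} gives
\begin{equation}
  D^\circ(\Uc_{\rm out})\le K\sum_kp_k\eta_{\Uc_{\rm out}}(\theta_k^\circ)
  \le9K^3\sum_kp_k\eta_{\hat\Uc}(\theta_k^\circ)
  \le9\chi^3D^\circ(\hat\Uc). \label{eq:out}
\end{equation}

\textit{Step 5: conclusion.} Let $\hat\Uc_j$ be the subspace of round $j$. By
\eqref{eq:round} and \eqref{eq:out},
$D^\circ(\hat\Uc_{j+1})\le\max\{D^\circ(\hat\Uc_j)/2,\,3D_0\}$. The first round
starts from a loss of at most $\|\X\|_F^2\le2\tr\B+2\sigma^2/N$. By the choice
of $J$, we have $2^{-J}\|\X\|_F^2\le2\sigma^2/N\le D_0$. Therefore
\[
  D^\circ(\hat\Uc_J)\le3D_0,\qquad D^\circ(\hat\Sc)\le27\chi^3D_0 .
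\]
Together with \eqref{eq:off}, this proves the theorem. \hfill$\square$

The span $\Uc$ of $K$ independent atoms that maximizes $f$ satisfies
$g(\Uc)\le0$. Inequality \eqref{eq:track} does not involve $\mu$, and it can be
applied to this span with $m=2K$. It gives $D^\circ(\Uc)\le8K\varphi_0$, which
is the bound for exhaustive ML mentioned in Section~\ref{sec:cons}.

\section{Proof of Theorem~\ref{th:lower} and Proposition~\ref{prop:inst}}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Draw $\theta_K$ uniformly among $L_0$ candidates. Independently, draw $\Sb$
with i.i.d.\ $\Nc_\Cbb(0,2\lambda)$ entries. Under candidate $j$, the samples
are i.i.d.\ Gaussian, with a covariance that we denote by $\R_j$. Suppose that
$N\KL(\R_j,\R_0)\le\frac14\log L_0$ for some $\R_0$ and all $j$. By Fano's
inequality, any estimator of $j$ then errs with probability at least
$\frac34-\log2/\log L_0\ge\frac12$. For $N\ge CK$, the net argument of
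Lemma~\ref{lem:noise} shows that $\lambda\I\preceq\Pb\preceq3\lambda\I$ with
probability at least $3/4$. Hence some candidate and some admissible $\Sb$ give
an error probability of at least $1/4$.

For (i), let $\R_0$ be the covariance without the $K$-th source. Then
$\KL(\R_j,\R_0)=y-\log(1+y)$, where
$y=2\lambda\,\a(\theta_K)^*\R_0^{-1}\a(\theta_K)\le2\lambda/\sigma^2$. This is
at most $\min(y^2/2,y)\le2x$, which suffices.

For (ii), take orthonormal vectors
$\a(\theta_1),\ldots,\a(\theta_{K-1}),\e_0,\ldots,\e_{L_0}$, and the candidates
$\sqrt{1-\epsilon^2}\,\e_0+\epsilon\,\e_j$ for $1\le j\le L_0$. With
$\R_0=\R_1$,
\[
  \KL(\R_j,\R_0)\le
  \frac{4\lambda^2\bigl(1-(1-\epsilon^2)^2\bigr)}{\sigma^2(\sigma^2+2\lambda)}
  \le8x .
\]
The signal projectors are at mutual distance
$(1-(1-\epsilon^2)^2)^{1/2}\ge\epsilon$. An estimate with error less than
$\epsilon/2$ would therefore identify $j$.
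\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inst}]
By scaling, let $\sigma=1$, and write $\Pib=\Pib_{\hat\Sc}$. The matrix
$\Pib\B\Pib$ has the form $\A(\hat\thb)\Pb'\A(\hat\thb)^*$. With
$\R'=\I+\Pib\B\Pib$, we have $\tr(\R'^{-1}\R)-M=\tr(\Pib^\perp\B)$. By
concavity of $\log\det$,
\[
  \log\det\R'-\log\det\R
  =\log\det(\R-\B^{1/2}\Pib^\perp\B^{1/2})-\log\det\R
  \le-\tr(\Pib^\perp\B\R^{-1}).
\]
Thus $\KL(\R,\R')\le\tr(\Pib^\perp\B^2\R^{-1})
\le D(\hat\Sc)\lambda_1/(1+\lambda_1)$. We conclude by Theorem~\ref{th:main},
since $(1+1/\lambda_K)\lambda_1/(1+\lambda_1)\le\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{th:ula}}
\label{app:ula}

We use the polynomial method for Vandermonde matrices, as in \cite{liliao}.

\begin{lemma}\label{lem:vdm}
On the ULA with $M\ge4K$, for all $n\le K$ and all
$\theta,\psi_1,\ldots,\psi_n$,
\[
  \dist\bigl(\a(\theta),\spn\{\a(\psi_1),\ldots,\a(\psi_n)\}\bigr)
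  \ge\frac{(4\pi K)^{-K}}{\sqrt2}\prod_{j=1}^n\min(1,M|\theta-\psi_j|).
\]
\end{lemma}

\begin{proof}
We may assume that $\delta_j=|\theta-\psi_j|\in(0,\pi]$. Let
$q=\lfloor M/(2K)\rfloor\ge M/(4K)$ and
$n_j=\min(q,\lfloor\pi/\delta_j\rfloor)$. Then
$\min(q\delta_j,\pi/2)\le n_j\delta_j\le\pi$, so that
\[
  |e^{\mathrm in_j\theta}-e^{\mathrm in_j\psi_j}|
  \ge\frac2\pi n_j\delta_j\ge\frac{\min(1,M\delta_j)}{2\pi K}.
\]
With $h=\lceil M/2\rceil$, the polynomial
\[
  w(z)=\sum_{l=0}^{h-1}(ze^{-\mathrm i\theta})^l\
  \prod_{j=1}^n\bigl(z^{n_j}-e^{\mathrm in_j\psi_j}\bigr)
\]
has degree less than $M$, and its coefficient vector has norm at most
$2^K\sqrt h$. The conjugate of this vector is orthogonal to every $\a(\psi_j)$.
The distance is therefore at least $|w(e^{\mathrm i\theta})|/(2^K\sqrt{hM})$,
which gives the claim.
\end{proof}

For any $\x\in\Cbb^K$, the norm $\|\A\x\|$ is at least $|x_k|$ times the
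distance from $\a(\theta_k)$ to the span of the other columns.
Lemma~\ref{lem:vdm} thus gives
\begin{equation}
  \A^*\A\succeq C_*^{-1}\alpha^{2K-2}\I,\qquad
  \lambda_K\ge C_*^{-1}\sigma^2\rho\,\alpha^{2K-2}. \label{eq:ula1}
\end{equation}
It also gives, for every $K$-tuple $\psib$,
\begin{equation}
  \max_k\dist\bigl(\a(\theta_k),\mathrm{range}\,\A(\psib)\bigr)
  \ge C_*^{-1}\alpha^{K-1}\min\{\alpha,M\delta(\thb,\psib)\}. \label{eq:ula2}
\end{equation}
Indeed, the open intervals of radius $\alpha/(2M)$ around the $\theta_k$ are
disjoint. If one of them contains no $\psi_j$, the product in
Lemma~\ref{lem:vdm} is at least $(\alpha/2)^K$ for that $\theta_k$. Otherwise
each interval contains exactly one point, say $\psi_k$, and the product is at
least $(\alpha/2)^{K-1}M|\theta_k-\psi_k|$.

Put $y=\rho\,\alpha^{2K-2}$, so that
$(y^{-1}+y^{-2})(\log L)/N=\alpha^2\epsilon^2\le\epsilon^2$. If $\epsilon$ is
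small enough, \eqref{eq:ula1} then implies \eqref{eq:newsep}. By
\eqref{eq:source}, $\eta_{\hat\Sc}(\theta_k)\le C_*\epsilon^2\alpha^{2K}$ for
all $k$. Now \eqref{eq:ula2} gives
$\min\{\alpha,M\delta(\hat\thb,\thb)\}\le C_*\epsilon\alpha$. The right side is
smaller than $\alpha$ for small $\epsilon$, and the theorem follows.
\hfill$\square$

\section{Proof of Theorem~\ref{th:hard}}
\label{app:hard}

As usual, real inputs are read to polynomially many bits. We reduce from exact
cover by $3$-sets, which is NP-complete \cite{gj}: given $n$ subsets of size
$3$ of $\{1,\ldots,3K\}$, with $K\ge2$, decide whether $K$ of them cover the
whole set. Let $\zb_1,\ldots,\zb_n$ be their indicator vectors, and set
\[
  \sigma=1,\quad L=Kn,\quad N=\lceil(1201KL^b)^{1/(1-\beta)}\rceil,\quad
  \epsilon^2=\frac1{600KN},\quad \mu=\frac1{400N}.
\]
Then $N$ is polynomial in the size of the instance, and
\begin{equation}
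  L^b\mu^{-\beta}/N\le400L^bN^{\beta-1}<1/(3K). \label{eq:gap}
\end{equation}
In this appendix, $\E=K^{-1}\mathbf 1_K\mathbf 1_K^T$ is the projector onto the
constant vectors of $\Cbb^K$. The array has $M=4K$ sensors and the $L$ steering
vectors
\[
  \a(k,j)=\frac1\omega\begin{bmatrix}(\I-\E)\e_k\\ \epsilon\,\zb_j\end{bmatrix},
  \qquad k\le K,\ j\le n,\qquad \omega^2=1-\frac1K+3\epsilon^2 ,
\]
where $\e_k$ is the $k$-th canonical basis vector.

Suppose that $j_1,\ldots,j_K$ is a cover. The matrix
$\Z=[\zb_{j_1},\ldots,\zb_{j_K}]$ then satisfies $\Z^*\Z=3\I$ and
$\Z\E=K^{-1}\mathbf 1_{3K}\mathbf 1_K^T$. Place the sources at $(k,j_k)$, with
signals $\Sb=\omega\sqrt N\,[\T,\mathbf 0]$, where
$\T=\I-\E+\E/(\sqrt3\,\epsilon)$. We have
$\Pb=\omega^2\T^2\succeq\omega^2\I$ and
$p_k=\omega^2(1-1/K+200N)\le\omega^2/\mu$, so Assumption~\ref{as:coh} holds.
Moreover $\A\Sb=\sqrt N\,[\X,\mathbf 0]$, where
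\[
  \X=\begin{bmatrix}\I-\E\\ \Z\E/\sqrt3\end{bmatrix}
  +\epsilon\begin{bmatrix}\mathbf 0\\ \Z(\I-\E)\end{bmatrix},\qquad
  \X^*\X=(1+3\epsilon^2)(\I-\E)+\E .
\]
Thus $\lambda_K=1$, and by \eqref{eq:gap} the scenario meets all the conditions
of the theorem.

Call $\X_0$ the first term of $\X$. It does not depend on the cover, so we can
run the algorithm on the simulated data $\sqrt N\,[\X_0,\mathbf 0]+\V$. The
divergence between the laws of the simulated and true data is
$N\|\X-\X_0\|_F^2\le3KN\epsilon^2=1/200$. By Pinsker's inequality, their total
variation distance is at most $1/20$. So if a cover exists, the output
satisfies $D(\Uc)<1/(3K)$ with probability more than $1/2$.

If the $K$ returned subsets miss an element, the corresponding coordinate
vector $\e$ is orthogonal to $\Uc$. Then
$D(\Uc)\ge\|\e^*\X\|^2\ge\|\e^*\X\E\|^2=1/(3K)$. Hence the output is a cover
with probability more than $1/2$ whenever a cover exists. A cover can be
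checked in polynomial time, so exact cover belongs to RP. \hfill$\square$

\section{Proof of Theorem~\ref{th:clt}}
\label{app:clt}

By rescaling $\theta$, we may take $T=1$. Set $s=1+\sigma^2$ and
$\epsilon^2=\sigma^2s(\log L)/N$, so that $\epsilon\sqrt{\log L}\to0$. Write
$\Pib=\Pib_\Sc$, $\hat\Pib=\Pib_{\hat\Sc}$, $\Hb=\dot\A^*\Pib^\perp\dot\A$ and
$\Om=\Pb\A^*\G=\G^*\R\G$.

\textit{Initial accuracy.} As $\tau=\Oc(\epsilon)$ and $\lambda_K$ is bounded
below, \eqref{eq:newsep} holds for large $N$. By \eqref{eq:source} and
condition (c), after relabelling, $\hb:=\thb-\hat\thb=\OP(\epsilon)$. By (a)
and (b), the differences $\A_1-\A$, $\dot\A_1-\dot\A$ and $\hat\Pib-\Pib$ are
also $\OP(\epsilon)$.

Apply Lemma~\ref{lem:noise} with $\E=\mathbf 0$ to the deterministic family of
all $\a(\psi)$ and $\a'(\psi)$, for
$\psi\in\Gc\cup\{\theta_1,\ldots,\theta_K\}$. If $\Tc$ is the span of the
columns of $\A$, $\dot\A$, $\A_1$ and $\dot\A_1$, we obtain
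\begin{equation}
  \|\Pib_\Tc(\hat\R-\R)\Pib_\Tc\|=\OP(\epsilon). \label{eq:local}
\end{equation}

\textit{Nuisance parameters.} We have
\[
  (M-K)(\hat\sigma^2-\sigma^2)=\tr\bigl(\Pib^\perp(\hat\R-\sigma^2\I)\bigr)
  +\tr\bigl((\Pib-\hat\Pib)(\hat\R-\sigma^2\I)\bigr).
\]
The first term is centered, with variance $\sigma^4(M-K)/N$. The second is
$\OP(\epsilon)$ by \eqref{eq:local}. So $\hat\sigma^2-\sigma^2=\OP(\epsilon)$,
and then $\hat\Pb-\Pb=\OP(\epsilon)$ by \eqref{eq:local} again. The eigenvalues
of $s^{-1}(\sigma^2\Pb^{-1}+\A^*\A)$ stay in a compact subset of $(0,\infty)$.
Hence $s\G=\Oc(1)$, while $s(\hat\G-\G)$ and $s(\hat\F-\F)$ are
$\OP(\epsilon)$.

\textit{Nondegeneracy.} In (c), move only the $k$-th direction and let the
displacement tend to zero. This gives $H_{kk}\ge C_0^{-2}$. By (b), the
eigenvalues of $s\Om=s\Pb\A^*\R^{-1}\A\Pb$ are bounded away from zero. By the
Schur product theorem, so are those of $s\F=\Re(\Hb\odot s\Om^T)$. They are also
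bounded above.

\textit{Expansion.} We have $\hat\Pib^\perp\hat\G=\mathbf 0$. Taylor's formula
gives $\hat\Pib^\perp\A=\hat\Pib^\perp\dot\A_1\diag(\hb)+\OP(\epsilon^2)$.
Writing $\hat\R=\A\Pb\A^*+\sigma^2\I+(\hat\R-\R)$ and using \eqref{eq:local},
we find
\[
  \dot\A_1^*\hat\Pib^\perp\hat\R\hat\G
  =\Hb\diag(\hb)\Om+\dot\A^*\Pib^\perp(\hat\R-\R)\G+\OP(\epsilon^2/s).
\]
The real part of the diagonal of the first term is $\F\hb$. Since
$\Pib^\perp\R\G=\mathbf 0$, that of the second term is
\[
  \zb=N^{-1}\Re\diag\bigl(\dot\A^*\Pib^\perp\V\Y^*\G\bigr),
\]
which is $\OP(\epsilon/s)$ by \eqref{eq:local}. Substituting into
\eqref{eq:score} gives
\[
  \tilde\thb-\thb=\F^{-1}\zb+\OP(\epsilon^2).
\]
The matrix $\sqrt{2N/\sigma^2}\,\F^{1/2}$ has norm
$\Oc(\sqrt{\log L}/\epsilon)$. After normalization, the remainder is therefore
$\OP(\epsilon\sqrt{\log L})$ and tends to zero in probability.

Finally, $\Y^*\G$ depends only on $\Pib\Y$, which is independent of
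$\Pib^\perp\V$. Conditionally on $\Pib\Y$, the vector $\zb$ is thus centered
Gaussian, with covariance
\[
  \frac{\sigma^2}{2N}\Re\bigl[\Hb\odot(\G^*\hat\R\G)^T\bigr]
  =\frac{\sigma^2}{2N}\bigl(\F+\OP(\epsilon/s^2)\bigr).
\]
The conditional covariance of $\sqrt{2N/\sigma^2}\,\F^{-1/2}\zb$ converges to
$\I$ in probability, which proves the theorem. \hfill$\square$

\end{document}
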